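\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}

\title{A Short Convergence Proof for Personalized Hierarchical Split Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical aggregation lets a client's model drift away from its edge average, and lets that average drift away from the global one.
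Convergence proofs under bounded gradient divergence usually treat these two drifts in separate lemmas and substitute one bound into the other.
We give a shorter proof of the main theorem of Pervej and Molisch on personalized hierarchical split federated learning (PHSFL).
Comparing every local gradient with its value at the global average model leaves a single error term.
The two tiers act on orthogonal components of this error, so one induction controls it.
The complete proof takes about a page and uses no earlier convergence result.
It covers arbitrary aggregation weights and gives the original bound with smaller constants, for a wider range of learning rates.
\end{abstract}

\section{Introduction}
\noindent
Federated learning (FL) \cite{mcmahan} trains a shared model while the data stay with the clients.
In a wireless network, it is natural to aggregate in two tiers: often at nearby edge servers (ESs), and less often at a central server (CS).
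Split learning \cite{vepakomma} further relieves the clients by moving most layers of the model to a server.

Pervej and Molisch \cite{pervej} combined these techniques with the frozen classifier of \cite{oh} in their PHSFL algorithm.
Their main result \cite[Theorem 1]{pervej} bounds the average squared gradient norm of a smooth, possibly non-convex, global loss.
The bound separates the contributions of the two tiers, and this separation accounts for most of the length of its proof.
We show that it can be obtained with no more estimates than a single tier requires.

\subsection{State of the Art}
\noindent
Analyses of this kind apply the descent argument for non-convex stochastic gradient descent (SGD) \cite{ghadimi} to a virtual average of the local models \cite{stich,wangjoshi}.
The remaining task is to bound the drift of the local models from that average.
For a single tier, Wang and Joshi did so by writing the algorithm as a matrix recursion \cite{wangjoshi}.
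Yu \textit{et al.} handled heterogeneous data by comparing the local gradients with their values at the average model \cite[Lemma 2]{yu}.

For two tiers, Castiglia \textit{et al.} used a weighted matrix recursion, assuming identically distributed data \cite{castiglia}.
Wang \textit{et al.} introduced one gradient divergence per tier, observed that the two add up to the global divergence, and proved a bound of the present form for equally weighted clients \cite{wang}.
Their analysis builds the client--ES drift bound into the ES--CS drift bound.
Zhang \textit{et al.} expressed the two drifts, again for equal weights, through the operators that we call $\Pi_0$ and $\Pi_1$.
They also proved one lemma per drift and inserted one into the other \cite[Lemmas 1--3]{zhang}.
The proof in \cite{pervej} follows this plan with general weights.

More recently, Lin \textit{et al.} analyzed multi-tier split FL under a bound on the second moments of the stochastic gradients \cite{lin}.
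That hypothesis limits the drift directly, but it is not available in \cite{pervej}.
Zhou \textit{et al.} extended the two-tier theory to combinations of star and ring topologies \cite{zhou}.

\subsection{Research Gaps and Our Contributions}
\noindent
The closest proofs \cite{wang,zhang,pervej} pass from a local model to the global model by way of the edge model, which produces two coupled drift inequalities.
Moreover, the theorems of \cite{wang,zhang} cover neither the weights nor the full range of learning rates of \cite{pervej}, and the derivation in \cite{pervej} has a gap that affects its constants (see Section \ref{secComp}).

Our proof never evaluates a gradient at an edge model.
Both drifts are then driven by the same residual, namely the change in each client's gradient between the global average and its local model.
Since the tiers see orthogonal components of this residual, their estimates add up to one scalar recursion.
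The descent step, the operator notation and the comparison at the average model are taken from the works above.
Our contribution is to close both tiers in a single induction, which to our knowledge is new, and thereby to prove \cite[Theorem 1]{pervej} at full strength.

\section{System Model and Preliminaries}

\subsection{Network Model}
\noindent
We keep the notation of \cite{pervej}.
The finite client set $\mathcal{U}$ is partitioned into groups $\mathcal{U}_0,\dots,\mathcal{U}_{B-1}$, one for each ES.
ES $b$ has weight $\alpha_b \ge 0$ and client $u$ has weight $\alpha_u \ge 0$, where $\sum_b \alpha_b = 1$ and $\sum_{u\in\mathcal{U}_b}\alpha_u = 1$ for each $b$.
For $u\in\mathcal{U}_b$, put $p_u \coloneqq \alpha_b\alpha_u$.
Clients with $p_u=0$ never influence the global model, so we discard them.

A \emph{stack} $\bX=(\bx_u)_{u\in\mathcal{U}}$ holds one vector per client.
Its edge and global averages are
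\begin{align}
 \bar{\bx}_b \coloneqq \sum\nolimits_{u\in\mathcal{U}_b}\alpha_u\bx_u, \qquad
 \bar{\bx} \coloneqq \sum\nolimits_{u\in\mathcal{U}} p_u\bx_u .
\end{align}
In the same way, the client losses $f_u$ define the edge losses $f_b \coloneqq \sum_{u\in\mathcal{U}_b}\alpha_u f_u$ and the global loss $f \coloneqq \sum_u p_u f_u$.

\subsection{Preliminaries: Hierarchical Federated Learning}
\noindent
Edge aggregation and global aggregation are the linear maps
\begin{align}
 (Q\bX)_u \coloneqq \bar{\bx}_b \quad (u\in\mathcal{U}_b), \qquad (P\bX)_u \coloneqq \bar{\bx}.
\end{align}
An edge round consists of $\kappa_0$ SGD steps, and a global round consists of $\kappa_1$ edge rounds.
The two aggregation periods are therefore $K_0 \coloneqq \kappa_0$ and $K_1 \coloneqq \kappa_1\kappa_0$.

Let $\bW^t=(\bw_u^t)_u$ be the local models after $t$ steps, and let $\bG^t=(\bg_u^t)_u$ be the stochastic gradients computed at these models.
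All clients start from one fixed model; if it is drawn at random, we condition on it.
With learning rate $\eta>0$, training follows
\begin{align}
\label{rec}
 \bW^{t+1} = M_{t+1}\big(\bW^t-\eta\bG^t\big),
\end{align}
where
\begin{align}
\label{mix}
 M_t \coloneqq
 \begin{cases}
  P, & K_1 \mid t,\\
  Q, & K_0 \mid t \text{ and } K_1 \nmid t,\\
  I, & \text{otherwise}.
 \end{cases}
\end{align}
The average $\bar{\bw}^t$ is the virtual global model.
It equals the model held by the CS whenever $K_1 \mid t$.

\section{Personalized Split Hierarchical FL}
\noindent
The training phase of PHSFL \cite{pervej} is an instance of (\ref{rec}), as the following summary shows.

\noindent\textbf{Step 1 - Splitting}:
The model is cut into a front part, kept by the client, and a back part, of which the ES keeps one copy per client.
The classifier in the back part stays at its common initial value.

\noindent\textbf{Step 2 - Local Training}:
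The client sends its cut-layer activations to the ES, which updates the back part and returns the cut-layer gradient.
The client then updates the front part.
By the chain rule, these two updates form one SGD step on the concatenated trainable parameters.

\noindent\textbf{Step 3 - Aggregation}:
Both parts are averaged at the same times and with the same weights, according to (\ref{mix}).

The classifiers are fine-tuned only after training, and that phase does not enter the theorem.

\begin{Remark}[Frozen coordinates]
The analysis in \cite{pervej} applies an unbiased SGD step to every coordinate of $\bw$, as in (\ref{rec}).
With a frozen classifier, $\bw$ thus stands for the trainable coordinates.
If the assumptions below hold for the gradient in all coordinates, they hold for this block with the same constants, because deleting coordinates cannot increase a norm.
\end{Remark}

\section{Theoretical Analysis}

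\subsection{Assumptions}
\noindent
The hypotheses are those of \cite{pervej}.
We write $\Vert\cdot\Vert$ for the Euclidean norm and $\mathcal{F}_t$ for the history before the mini-batches of step $t$ are drawn.

\begin{Assumption}[Smoothness]
\label{A1}
There is $\beta>0$ such that $\Vert\nabla f_u(\bw)-\nabla f_u(\bw')\Vert \le \beta\Vert\bw-\bw'\Vert$ for all $u$, $\bw$ and $\bw'$.
\end{Assumption}

\begin{Assumption}[Unbiased gradient with bounded variance]
\label{A2}
Given $\mathcal{F}_t$, the vectors $\bg_u^t$, $u\in\mathcal{U}$, are independent and satisfy
\begin{gather*}
 \E[\bg_u^t \mid \mathcal{F}_t]=\nabla f_u(\bw_u^t),\\
 \E\big[\Vert\bg_u^t-\nabla f_u(\bw_u^t)\Vert^2 \mid \mathcal{F}_t\big]\le\sigma^2 .
\end{gather*}
\end{Assumption}

\begin{Assumption}[Bounded gradient divergence]
\label{A3}
For every $\bw$,
\begin{align*}
 \sum\nolimits_{u\in\mathcal{U}_b}\alpha_u\Vert\nabla f_u(\bw)-\nabla f_b(\bw)\Vert^2 &\le \epsilon_0^2 \quad\text{for all } b,\\
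 \sum\nolimits_{b}\alpha_b\Vert\nabla f_b(\bw)-\nabla f(\bw)\Vert^2 &\le \epsilon_1^2 .
\end{align*}
\end{Assumption}

In \cite{pervej}, independent sampling is invoked within the proof; we have written it into Assumption \ref{A2}.
By Assumption \ref{A1}, the gradients grow at most linearly and $|f|$ at most quadratically.
Together with Assumption \ref{A2}, this shows that every iterate is square integrable and that all expectations below are finite.

\subsection{Convergence Analysis}
\noindent
The weights enter the bound through three non-negative numbers,
\begin{align}
 v &\coloneqq \sum\nolimits_b\alpha_b^2\sum\nolimits_{u\in\mathcal{U}_b}\alpha_u^2, \nonumber\\
 v_0 &\coloneqq \sum\nolimits_b\alpha_b\sum\nolimits_{u\in\mathcal{U}_b}\alpha_u(1-\alpha_u), \label{vdef}\\
 v_1 &\coloneqq \sum\nolimits_b\alpha_b(1-\alpha_b)\sum\nolimits_{u\in\mathcal{U}_b}\alpha_u^2. \nonumber
\end{align}

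\begin{Theorem}
\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold and let $0<\eta\le\frac{1}{2\sqrt{3}\beta\kappa_1\kappa_0}$.
Then, for every $T\ge1$,
\begin{align}
\label{bound}
 \frac1T\sum_{t=0}^{T-1}\E\Vert\nabla f(\bar{\bw}^t)\Vert^2
 &\le \frac{2\big(\E f(\bar{\bw}^0)-\E f(\bar{\bw}^T)\big)}{\eta T} \nonumber\\
 &\quad + \beta\eta\sigma^2 v + 4\beta^2\eta^2 V,
\end{align}
where $V \coloneqq \sum_{\ell=0}^{1}\big(K_\ell^2\epsilon_\ell^2+K_\ell v_\ell\sigma^2\big)$.

In particular, \cite[Theorem 1]{pervej} holds. That is, for $\eta<\frac{1}{2\sqrt{5}\beta\kappa_1\kappa_0}$, the bound (\ref{bound}) is valid with $4\beta^2\eta^2V$ replaced by
\begin{align}
\label{orig}
 (\Gamma_0+\Gamma_1)\sigma^2+\tilde{\Gamma}_0\epsilon_0^2+\tilde{\Gamma}_1\epsilon_1^2,
\end{align}
where the constants of \cite{pervej}, written in terms of (\ref{vdef}), are
\begin{align*}
 \Gamma_0 &= 4\beta^2\eta^2\kappa_0^2 v_0,\\
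 \Gamma_1 &= 4\beta^2\eta^2\kappa_1\kappa_0 v_1+80\beta^4\eta^4\kappa_1^2\kappa_0^4 v_0,\\
 \tilde{\Gamma}_0 &= 12\beta^2\eta^2\kappa_0^2\big(1+20\beta^2\eta^2\kappa_1^2\kappa_0^2\big),\\
 \tilde{\Gamma}_1 &= 20\beta^2\eta^2\kappa_1^2\kappa_0^2 .
\end{align*}
\end{Theorem}

\begin{proof}
The appendix contains the whole argument.
\end{proof}

\begin{Remark}
We have $v+v_0+v_1=1$, so these numbers divide the noise into three shares.
The share $v$ moves the global average and gives the usual SGD term.
The share $v_0$ separates the clients of one ES, and the share $v_1$ separates the ESs.
Tier $\ell$ is reset every $K_\ell$ steps.
In between, its noise accumulates in variance, which gives $K_\ell v_\ell\sigma^2$, and its heterogeneity accumulates in norm, which gives $K_\ell^2\epsilon_\ell^2$.
\end{Remark}

\section{Comparisons and Discussions}
\label{secComp}

\subsection{Comparison of the Proofs}
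\noindent
Table \ref{tab} lists the closest analyses.
All four use the same descent step and differ in how they treat the drift.
In \cite{pervej}, the client--ES lemma rests on a three-term expansion of gradient differences and the ES--CS lemma on a five-term expansion, each made after the noise has been split off.
Each lemma has its own self-referential inequality, the first result is inserted into the second, and the noise variance is computed three times.
The proof below has one decomposition (\ref{split}), one noise computation (\ref{noise}) and one recursion (\ref{close}).

It also avoids a gap.
Lemmas 1 and 2 of \cite{pervej} both end by passing from $(1-c)x\le y$, with $0<c<1$, to $x\le y$, whereas only $x\le y/(1-c)$ follows.
In the second lemma, $c=20\beta^2\eta^2\kappa_1^2\kappa_0^2$, so the missing factor is unbounded over the permitted learning rates.
Theorem \ref{main} shows that the theorem stated in \cite{pervej} is nevertheless correct.

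\begin{table}[t]
\centering
\caption{Two-tier analyses under bounded gradient divergence. The row for \cite{zhang} is for exact averaging among the ESs.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Analysis & Weights & Drift bounds & Limit on $\beta\eta K_1$\\
\midrule
\cite{wang} & equal & two, coupled & $1/(2\sqrt6)$\\
\cite{zhang} & equal & two, coupled & $1/(2\sqrt6)$\\
\cite{pervej} & arbitrary & two, coupled & $1/(2\sqrt5)$\\
Theorem \ref{main} & arbitrary & one & $1/(2\sqrt3)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison of the Bounds}
\noindent
Relative to (\ref{orig}), the heterogeneity coefficients $12$ and $20$ both fall to $4$, and the client--ES noise term grows with $\kappa_0$ instead of $\kappa_0^2$.
The terms of order $\eta^4$ disappear, since they came from inserting one drift bound into the other.

\section{Conclusions}
\noindent
We gave a short, self-contained proof of the PHSFL convergence theorem, with a sharper bound and a weaker condition on the learning rate.
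Once all gradients are compared at the global average model, the two tiers share a single residual, and their orthogonality reduces the drift analysis to one induction.

\clearpage
\appendices
\onecolumn

\section{Convergence Analysis}

\subsection{Projections and Noise}
\noindent
For random stacks, put $\langle\bX,\bY\rangle_p \coloneqq \E\sum_u p_u\langle\bx_u,\by_u\rangle$, and let $\Vert\cdot\Vert_p$ be the norm of this inner product.
The maps $Q$ and $P$ are self-adjoint, because $\langle\bX,Q\bY\rangle_p=\E\sum_b\alpha_b\langle\bar{\bx}_b,\bar{\by}_b\rangle$ and $\langle\bX,P\bY\rangle_p=\E\langle\bar{\bx},\bar{\by}\rangle$ are symmetric in $\bX$ and $\bY$.
They also satisfy $Q^2=Q$ and $P^2=PQ=QP=P$.
Hence $P$, $\Pi_0\coloneqq I-Q$ and $\Pi_1\coloneqq Q-P$ are mutually orthogonal projections with sum $I$, and
\begin{align}
\label{pyth}
 \Vert\Pi_0\bX\Vert_p^2+\Vert\Pi_1\bX\Vert_p^2=\Vert\bX-P\bX\Vert_p^2\le\Vert\bX\Vert_p^2 .
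\end{align}

We split the stochastic gradients into a reference part, a residual and noise:
\begin{align}
\label{split}
 \bG^t=\bH^t+\bR^t+\bN^t, \qquad
 \bh_u^t\coloneqq\nabla f_u(\bar{\bw}^t), \quad
 \br_u^t\coloneqq\nabla f_u(\bw_u^t)-\nabla f_u(\bar{\bw}^t), \quad
 \bn_u^t\coloneqq\bg_u^t-\nabla f_u(\bw_u^t).
\end{align}
By Assumption \ref{A2}, conditioning on $\mathcal{F}_{\max(\tau,\tau')}$ gives $\E\langle\bn_u^\tau,\bn_{u'}^{\tau'}\rangle=0$ unless $(u,\tau)=(u',\tau')$.
Let $\Pi$ be one of $P,\Pi_0,\Pi_1$, viewed as a matrix indexed by the clients.
For $u\in\mathcal{U}_b$, its diagonal entry $\Pi_{uu}$ is $\alpha_b\alpha_u$, $1-\alpha_u$ or $(1-\alpha_b)\alpha_u$, respectively, and so is non-negative.
Thus, for any fixed finite set $J$ of steps,
\begin{align}
\label{noise}
 \Big\Vert\sum_{\tau\in J}\Pi\bN^\tau\Big\Vert_p^2
 =\sum_{\tau,\tau'\in J}\langle\bN^\tau,\Pi\bN^{\tau'}\rangle_p
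 =\sum_{\tau\in J}\sum_u p_u\Pi_{uu}\,\E\Vert\bn_u^\tau\Vert^2
 \le |J|\,\sigma^2\sum_u p_u\Pi_{uu}.
\end{align}
By (\ref{vdef}), the last sum equals $v$, $v_0$ or $v_1$, respectively.

\subsection{Convergence Analysis}
\begin{proof}[Proof of Theorem \ref{main}]
Since $PM_t=P$, the recursion (\ref{rec}) gives $\bar{\bw}^{t+1}=\bar{\bw}^t-\eta(\bar{\bh}^t+\bar{\br}^t+\bar{\bn}^t)$, where $\bar{\bh}^t=\nabla f(\bar{\bw}^t)$.
Therefore,
\begin{align}
\label{descent}
 \E f(\bar{\bw}^{t+1})-\E f(\bar{\bw}^t)
 &\overset{(a)}{\le} -\eta\,\E\langle\bar{\bh}^t,\bar{\bh}^t+\bar{\br}^t\rangle
   +\frac{\beta\eta^2}{2}\Big(\E\Vert\bar{\bh}^t+\bar{\br}^t\Vert^2+\E\Vert\bar{\bn}^t\Vert^2\Big) \nonumber\\
 &\overset{(b)}{\le} \frac{\eta}{2}\Big(-\E\Vert\bar{\bh}^t\Vert^2+\E\Vert\bar{\br}^t\Vert^2+\beta\eta\,\E\Vert\bar{\bn}^t\Vert^2\Big).
\end{align}
Step $(a)$ uses the $\beta$-smoothness of $f$, together with the facts that $\bar{\bh}^t$ and $\bar{\br}^t$ are $\mathcal{F}_t$-measurable and $\E[\bar{\bn}^t\mid\mathcal{F}_t]=\mathbf{0}$.
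Step $(b)$ uses $\beta\eta\le1$ and the identity $\Vert\bh+\br\Vert^2-2\langle\bh,\bh+\br\rangle=\Vert\br\Vert^2-\Vert\bh\Vert^2$.

Now $\E\Vert\bar{\bn}^t\Vert^2=\Vert P\bN^t\Vert_p^2\le\sigma^2v$ by (\ref{noise}), and $\E\Vert\bar{\br}^t\Vert^2=\Vert P\bR^t\Vert_p^2\le\Vert\bR^t\Vert_p^2\le4\beta^2\eta^2V$ by Lemma \ref{resid} below.
Summing (\ref{descent}) over $t<T$ and dividing by $\eta T/2$ gives (\ref{bound}).
Finally, $4\beta^2\eta^2K_\ell v_\ell\le\Gamma_\ell$ and $4\beta^2\eta^2K_\ell^2\le\tilde{\Gamma}_\ell$ for $\ell=0,1$, so $4\beta^2\eta^2V$ is at most (\ref{orig}).
\end{proof}

\begin{Lemma}
\label{resid}
If Assumptions \ref{A1}--\ref{A3} hold and $12\beta^2\eta^2K_1^2\le1$, then $\Vert\bR^t\Vert_p^2\le4\beta^2\eta^2V$ for every $t\ge0$.
\end{Lemma}

\begin{proof}
We have $\bR^0=\mathbf{0}$, so fix $t\ge1$ and assume the claim for all earlier steps.
For $\ell\in\{0,1\}$, let $J_\ell\coloneqq\{\tau : K_\ell\lfloor t/K_\ell\rfloor\le\tau<t\}$ be the possibly empty set of steps since tier $\ell$ last aggregated.
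Then $|J_\ell|\le K_\ell$ and $J_0\subseteq J_1$.

By (\ref{mix}), $\Pi_\ell M_s$ equals $0$ if $K_\ell\mid s$ and equals $\Pi_\ell$ otherwise.
As $\Pi_\ell\bW^0=\mathbf{0}$, applying $\Pi_\ell$ to (\ref{rec}) yields $\Pi_\ell\bW^t=-\eta\sum_{\tau\in J_\ell}\Pi_\ell\bG^\tau$.
Hence
\begin{align}
\label{tier}
 \Vert\Pi_\ell\bW^t\Vert_p^2
 &\overset{(a)}{\le} 3\eta^2\bigg(
   \Big\Vert\sum_{\tau\in J_\ell}\Pi_\ell\bH^\tau\Big\Vert_p^2
  +\Big\Vert\sum_{\tau\in J_\ell}\Pi_\ell\bN^\tau\Big\Vert_p^2
  +\Big\Vert\sum_{\tau\in J_\ell}\Pi_\ell\bR^\tau\Big\Vert_p^2\bigg) \nonumber\\
 &\overset{(b)}{\le} 3\eta^2\bigg(K_\ell^2\epsilon_\ell^2+K_\ell v_\ell\sigma^2
  +K_1\sum_{\tau\in J_1}\Vert\Pi_\ell\bR^\tau\Vert_p^2\bigg).
\end{align}
Step $(a)$ is the Cauchy--Schwarz inequality applied to (\ref{split}).
In $(b)$, the first term follows from the triangle inequality and $\Vert\Pi_\ell\bH^\tau\Vert_p^2\le\epsilon_\ell^2$, which is Assumption \ref{A3} at $\bw=\bar{\bw}^\tau$.
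The second term follows from (\ref{noise}), and the third from Cauchy--Schwarz and $J_\ell\subseteq J_1$.

Adding the two tiers, we obtain
\begin{align}
\label{close}
 \Vert\bR^t\Vert_p^2
 \overset{(c)}{\le}\beta^2\Vert\bW^t-P\bW^t\Vert_p^2
 \overset{(d)}{\le}3\beta^2\eta^2\Big(V+K_1\sum_{\tau\in J_1}\Vert\bR^\tau\Vert_p^2\Big)
 \overset{(e)}{\le}3\beta^2\eta^2V\big(1+4\beta^2\eta^2K_1^2\big)
 \le4\beta^2\eta^2V .
\end{align}
Here $(c)$ is Assumption \ref{A1}, $(d)$ sums (\ref{tier}) over $\ell$ and applies (\ref{pyth}) to $\bW^t$ and to each $\bR^\tau$, and $(e)$ is the induction hypothesis.
The last inequality holds because $4\beta^2\eta^2K_1^2\le1/3$.
\end{proof}

\end{document}
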